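# Optimal UAV Approach From Range Alone: The Cost of Using Range Rate as a Proxy for Bearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what a UAV loses by steering on range rate, which reveals the size of its bearing angle but not the sign. We assume constant speed, a bounded turn rate, white noise on the heading, exact range measurements, and no wind. Far from the target and for small angles, the scaled bearing obeys $dX=u\,dt+dW$ with $|u|\le1$, and only $|X|$ is observed. We solve this dual control problem exactly for the long-run $p$th moment of $X$, for every $p\ge1$. The optimal cost is approached by sampling a bang-bang law whose switching curve solves an explicit differential equation. The least mean-square error is more than twice that with a bearing sensor, and every memoryless law has infinite cost. In the same model, the longest mean time for which $|X|<L$ can be maintained is asymptotic to $e^{3L/2}/\sqrt8$. It is asymptotic to $e^{2L}/2$ with a bearing sensor, and equals $e^{4L/3+O(\log L)}$ without memory. For the full planar dynamics we find the optimal time to reach the orbit from a distant start, with a sharp leading correction for weak noise and up to a constant factor for strong noise.

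## I. Introduction

Unmanned Aerial Vehicles (UAVs) are often required to reach a target and then circle it. When GPS is denied, the distance to the target may be the only measurement available. It is therefore important to know how much performance survives the loss of all direction information.

Range-based controllers for deterministic models were developed in [2]–[4]. In [2], Cao et al. used the identity $\dot r=-V\cos\theta$ to let the range rate stand in for the bearing angle $\theta$. In [1], Hashemi et al. carried this idea to a stochastic differential equation and studied the recurrence time to the desired orbit. These works analyze particular controllers. They leave open what the best range-based controller is, and how it compares with one that measures $\theta$.

The difficulty is that $\cos\theta$ does not distinguish left from right. The UAV must learn the side from the effect of its own turns, and it loses this knowledge whenever it points exactly at the target. Kjellqvist [7] studied this conflict for a discrete-time integrator with magnitude measurements, under a worst-case $\ell_2$-gain criterion. In [8], [9], navigation with only $\cos\theta$ observed is studied under an information-rate constraint.

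The closest exactly solved problem is that of Beneš, Karatzas and Rishel [5], extended in [6]. There the sign of the control gain is unknown but fixed, and it is optimal to act as if the likelier sign were correct. In our problem the sign is redrawn at times that depend on the control, and we know of no earlier exact solution.

In this paper, we give such a solution for the far-field model. The optimal law steers toward the line of sight when far from it, and *away* from it when close, so as to keep its knowledge of the side. We then show that range sensing retains exactly three quarters of the exponent of the time for which the target can be kept in a forward cone. Memoryless laws retain two thirds. Our log-likelihood statistic is a resetting version of the one in [5]. Building a value function along two families of lines follows the ideas of [10], [11].

Section II states the models, and Section III constructs the controller. Section IV proves its optimality. Section V treats holding and recurrence times, and Section VI concludes.

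## II. Problem Formulation

As in [1], the range and bearing satisfy
$$
dr=-V\cos\theta\,dt,\qquad d\theta=\Big(\frac{V\sin\theta}{r}+u\Big)dt+\sigma\,d\xi,\qquad |u|\le\bar u, \tag{1}
$$
where $\xi$ is a standard Brownian motion. We regard the noise as a heading disturbance of fixed intensity. The UAV starts from $\theta(0)=0$ and $r(0)=r_0$, outside the desired radius $r_d>0$.

Measure angle in units of $\varepsilon=\sigma^2/\bar u$, time in units of $\sigma^2/\bar u^2$, and length so that $V=1$. Put $X=\theta/\varepsilon$, $Y=|X|\in[0,H]$ and $s=\operatorname{sgn}X$, with $\operatorname{sgn}0=1$. Then
$$
dX=(s\,a+u)\,dt+dW,\qquad |u|\le1,\qquad X_0=0. \tag{2}
$$
We use two versions of (2).

- In the **planar model**, $X$ lives on a circle of length $2H$, where $H=\pi/\varepsilon$. Here $\dot r=-\cos\varepsilon Y$ and $a=\sin(\varepsilon Y)/(\varepsilon\max\{r,r_d\})$. This is (1) up to the time $\tau_d$ at which $r=r_d$.
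- In the **far-field model**, $X$ lives on the line, $H=\infty$, and $a=0$.

The history of $r$ is equivalent to that of $Y$. Accordingly, a control is *range-based* if it is a progressively measurable function of the path of $Y$ and of an independent random seed. It is *memoryless* if $u=u(Y)$. Girsanov's theorem defines the closed loop for every such control.

In the far-field model, fix $p\ge1$ and let
$$
\ell(y)=y^p,\qquad J(u)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\ell(Y)\,dt,\qquad \gamma_p^*=\inf J(u),
$$
where the infimum is over range-based controls. Define
$$
\bar\ell(y)=2\int_0^\infty e^{-2t}\ell(y+t)\,dt,\qquad \gamma_0=\bar\ell(0).
$$
With a bearing sensor, the law $u=-\operatorname{sgn}X$ is optimal [13]. Its stationary density is $e^{-2|x|}$, so its cost is $\gamma_0$. For $p=2$ this is $1/2$.

Throughout, $C$ denotes a constant that may change from line to line.

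## III. The Control Algorithm

### A. Estimating the Side

Let $B=\int s\,dX$. Tanaka's formula gives $Y=B+K-K^H$, where the nondecreasing processes $K$ and $K^H$ grow only at the endpoints $0$ and $H$, respectively. The process $B$ is determined by $Y$. Terms involving $H$ are omitted when $H=\infty$.

To treat all controls at once, introduce an auxiliary signal
$$
dB'=s\sqrt{1-u^2}\,dt+dW',
$$
with $W'$ an independent Brownian motion. The controller does not see this signal. Define
$$
dI=u\,(dB-a\,dt)+\sqrt{1-u^2}\,dB',\qquad \Lambda_t=I_t-I_{t_-}, \tag{3}
$$
where $t_-$ is the last time up to $t$ at which $Y$ is at an endpoint. When $u=\pm1$, the auxiliary signal drops out and $\Lambda$ is computed from range alone.

For $f(y,\lambda)=Q(y,\lambda)/\cosh\lambda$, set
$$
\begin{aligned}
\mathcal L^uf&=\tfrac12(f_{yy}+f_{\lambda\lambda})+uf_{y\lambda}+(uf_y+f_\lambda)\tanh\lambda\\
&=\frac{\tfrac12(Q_{yy}+Q_{\lambda\lambda}-Q)+uQ_{y\lambda}}{\cosh\lambda}.
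\end{aligned} \tag{4}
$$
Call $f$ a *test function* if it is even in $\lambda$, is $C^1$ up to the endpoints, and is $C^2$ between them. We also require $f$ and its first two derivatives to be bounded by a polynomial in $y$.

**Lemma III.1:** For every range-based control, the conditional mean of $s_t$ given the seed and the histories of $Y$ and $B'$ is $\tanh\Lambda_t$. If $f$ is a test function with $f(y,\lambda)=f(y,0)$ at the endpoints, then for bounded stopping times $T$ of these histories,
$$
\begin{aligned}
\mathbb Ef(Y_T,\Lambda_T)-f(0,0)={}&\mathbb E\int_0^T(\mathcal L^uf+af_y)\,dt\\
&+f_y(0,0)\,\mathbb EK_T-f_y(H,0)\,\mathbb EK^H_T .
\end{aligned} \tag{5}
$$
If instead $f(y,\lambda)\ge f(y,0)$ at the endpoints, (5) holds with $\le$. If $f(y,\lambda)\le f(y,0)$ there, it holds with $\ge$.

*Proof.* Take a reference measure under which $X$ and $B'$ are independent Brownian motions. The Girsanov density of the closed loop is
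$$
\exp\Big(\int_0^t a\,dB-\frac12\int_0^t(1+a^2)\,dt+\int_0^{t_-}s\,dI+s_t\Lambda_t\Big).
$$
Reflect the excursion of $X$ that straddles $t$. This preserves the reference measure [12, Ch. XII], fixes $Y$ and $B'$, and reverses $s_t$.

The reflection also fixes $\int_0^{t_-}s\,dI$. For the part $\int u\,dX$, this is clear for step controls and follows in general by approximation. The $dB'$ part is, given $X$ and the seed, a Wiener integral whose integrand is unchanged. The $dt$ part is unchanged pathwise. Bayes' formula now gives odds $e^{2\Lambda_t}$ for $s_t=1$.

By the innovations theorem, $B$ and $I$ have drifts $a+u\tanh\Lambda$ and $\tanh\Lambda$. They have unit variance rates and covariance rate $u$. Hence (5) holds for functions of $y$ alone. Subtracting such a function, we may assume that $\nabla f$ vanishes at $(0,0)$ and $(H,0)$.

Split time alternately into passages from an endpoint to distance $\eta$ from it, and passages back to an endpoint. On passages of the second kind Itô's formula applies, and the final reset of $\Lambda$ changes $f$ with the stated sign. A passage of the first kind has mean duration $O(\eta^2)$, and $\Lambda$ is $O(\eta)$ in mean square during it. It therefore changes $f$ by $O(\eta^2)$ in mean. The mean number of passages is $O(1/\eta)$ by the upcrossing inequality. Let $\eta\to0$. ∎

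The proof also covers sums of smooth functions multiplied by functions of $y$, $\lambda$ or $y\pm\lambda$ with locally Lipschitz derivative, since the one-dimensional Itô formula holds for the latter.

Feedback laws in $(Y,\Lambda)$ will be *sampled*, that is, evaluated every $\delta$ time units and held. Since all drifts are bounded, the following hold conditionally on the past.

- **(S1)** In a unit time interval, the mean time that $Y$ spends within $y_0$ of a given level is $O(y_0)$. This follows from Tanaka's formula.
- **(S2)** Over one sampling interval, the oscillations of $Y$ and $I$ are $O(\sqrt\delta)$ in every $L^q$ with $q<\infty$.

### B. The Switching Curve

Fix a trial cost $\gamma>\gamma_0$ and put $c=\ell-\gamma$. Define $b_\infty>0$ by $\bar\ell(b_\infty)=\gamma$, and let
$$
w(x)=\sinh^2x,\qquad S(x)=\int_0^xw .
$$
We use three elementary facts. First, for $0\le t\le x$,
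$$
w(x-t)\le e^{-2t}w(x),\qquad S(x-t)\le e^{-2t}S(x). \tag{6}
$$
Second,
$$
S(n+x)-S(n)-S(x)=\sinh n\,\sinh x\,\sinh(n+x). \tag{7}
$$
Third,
$$
S/w\ \text{is increasing},\qquad w(x)\int_0^xS\ge\tfrac12S(x)^2 . \tag{8}
$$
The monotonicity holds because $\sinh(x-t)/\sinh x$ increases with $x$. The inequality in (8) follows by differentiation.

In the far-field model, $(Y,\Lambda)$ moves between resets along a line $\lambda-y=n$ when $u=1$, and along a line $\lambda+y=m$ when $u=-1$. These lines meet at
$$
(y,\lambda)=(b,\mu),\qquad b=\frac{m-n}2,\quad \mu=\frac{m+n}2 .
$$
For $0<n<m$ define
$$
P=\int_0^\mu w(x)\ell'(m-x)\,dx,\qquad D=P\,\frac{\sinh n\,\sinh b}{\sinh\mu},
$$
$$
N=c(b)S(n)+\int_0^\mu S(x)\ell'(m-x)\,dx+\int_0^bS(x)\ell'(x)\,dx .
$$
The switching curve is determined by
$$
\frac{dm}{dn}=\frac ND,\qquad \lim_{n\to\infty}b=b_\infty . \tag{9}
$$

**Lemma III.2:** Problem (9) has exactly one solution on $(0,\infty)$ with $m>n$. It satisfies $m'>0$ and $m(0+)=0$. As $n\to\infty$, we have $m'\to1$, and $m''$ stays bounded.

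*Proof.* Write the equation as $db/dn=\Psi(n,b)$, where $\Psi=(N/D-1)/2$. Divide $N$ and $D$ by $w(n)$, substitute $x=\mu-t$, and use (6). Dominated convergence gives
$$
\Psi(n,b)\longrightarrow\frac{\bar\ell(b)-\gamma}{(e^{2b}-1)\,\bar\ell'(b)}\qquad(n\to\infty),
$$
together with first derivatives, locally uniformly in $b>0$. The limit vanishes at $b_\infty$ with positive slope.

Hence, on a thin strip $|b-b_\infty|\le\eta$, $n\ge n_1$, the field points outward at both edges and $\Psi_b$ is bounded below by a positive constant. Solving backward from $(n_j,b_\infty)$ and letting $n_j\to\infty$ produces a solution that stays in the strip. It is unique, because two such solutions would separate exponentially. Shrinking $\eta$ shows that $b\to b_\infty$. The assertions at infinity follow, and $N>0$ for large $n$.

We now continue this solution backward. At fixed $m$,
$$
\partial_nN=w(n)c(b)+\tfrac12\ell'(b)\,[S(\mu)-S(n)-S(b)].
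$$
Suppose $N=0$ at a point with $b>0$. Convexity of $\ell$ gives $-c(b)S(n)\ge\ell'(b)\int_0^\mu S$. By (8), it follows that $-c(b)w(n)\ge\frac12\ell'(b)S(\mu)$. Thus $\partial_nN<0$ there, while $m'=0$. So $N$ cannot vanish at a point immediately to the right of which it is positive.

At $b=0$, (6) gives $N\le(\gamma_0-\gamma)S(n)<0$. The solution therefore keeps $N>0$ and $b>0$. Being monotone, it extends to all $n>0$.

Finally, if $m(0+)>0$, then $N$ has a positive limit and $D=O(n)$. This makes $m'$ nonintegrable at $0$, a contradiction. ∎

The points $(b,\mu)$ thus form a graph $y=\beta(\lambda)$. The function $\beta$ is bounded, $\beta(0)=0$, and for $\lambda>0$ we have $0<\beta(\lambda)<\lambda$ and $|\beta'|<1$.

### C. Outer and Inner Control

The proposed control algorithm is (3) together with
$$
u^*(y,\lambda)=\begin{cases}-\operatorname{sgn}\lambda,& y\ge\beta(|\lambda|),\\ +\operatorname{sgn}\lambda,& y<\beta(|\lambda|).\end{cases} \tag{10}
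$$
The first, or outer, control turns toward the likelier position of the target. The inner control turns away from it.

To construct the value function, take $\lambda\ge0$. The inner region is swept by the segments from $(0,n)$ to $(b,\mu)$. The outer region is swept by the segments from $(m,0)$ to $(b,\mu)$. With $m$ and $n$ linked by (9), put
$$
F_o(m,\lambda)=\int_0^\lambda w(x)c(m-x)\,dx,\qquad
F_i(n,\lambda)=F_o(m,\mu)-\int_\lambda^\mu w(x)c(x-n)\,dx .
$$
Define
$$
h(y,\lambda)=\begin{cases}\displaystyle-2\int_n^\lambda\frac{F_i(n,x)}{w(x)}\,dx&\text{in the inner region, } n=\lambda-y,\\[3mm]
\displaystyle h^*+2\int_\lambda^\mu\frac{F_o(m,x)}{w(x)}\,dx&\text{in the outer region, } m=\lambda+y,\end{cases} \tag{11}
$$
where $h^*$ is the inner value at $(b,\mu)$.

Let $q$ be the polynomially growing solution of
$$
q''-q=-h(y,0)-2c(y),\qquad q(0)=0. \tag{12}
$$
Its slope at the origin is
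$$
\kappa(\gamma)=\int_0^\infty e^{-y}\,[h(y,0)+2c(y)]\,dy. \tag{13}
$$
Finally, set
$$
Q=q(y)+\int_0^{|\lambda|}h(y,x)\sinh x\,dx,\qquad \mathcal V=\frac Q{\cosh\lambda},\qquad g=\frac{Q_{y\lambda}}{\cosh\lambda}.
$$

**Lemma III.3:** $\mathcal V$ is a test function that is bounded below, with $\mathcal V(0,\lambda)=0$ and $\mathcal V_y(0,0)=\kappa(\gamma)$. It satisfies
$$
\mathcal L^u\mathcal V+c=|g|+ug,\qquad u^*g=-|g| . \tag{14}
$$
The functions $h,q,\mathcal V,\nabla\mathcal V$ are $O(1+y^{p+1})$, and $g=O(1+y^p)$. On $y\ge y_0>0$, the function $g$ is locally Lipschitz with $|\nabla g|\le C_{y_0}(1+y^p)$.

*Proof. Step 1: smooth fit.* Differentiating with $m=m(n)$ gives
$$
\partial_nF_i(n,\lambda)=m'P+\int_\lambda^\mu w(x)\ell'(x-n)\,dx>0 .
$$
Using $\int_n^xw^{-1}=\coth n-\coth x$ and (7), we get
$$
w(n)\int_n^\mu\frac{\partial_nF_i}{w}=m'D+\int_0^b[S(n+x)-S(n)-S(x)]\,\ell'(x)\,dx .
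$$
Integration by parts shows that $F_i(n,n)$ equals $N$ plus the last integral. So (9) says that
$$
\frac{F_i(n,n)}{w(n)}=\int_n^\mu\frac{\partial_nF_i}{w}.
$$
It follows that $dh^*/d\mu=-2F_o(m,\mu)/w(\mu)$. Differentiating (11) now gives
$$
h_y=-2\int_\lambda^\mu\frac{\partial_nF_i}{w}\le0\ \ \text{(inner)},\qquad
h_y=2\int_\lambda^\mu\frac{\partial_mF_o}{w}\ge0\ \ \text{(outer)}. \tag{15}
$$
On the curve, both sides have $h_y=0$ and $h_\lambda=-2F_o(m,\mu)/w(\mu)$. Thus $R=h\sinh\lambda$ has a locally Lipschitz gradient on $\{y>0,\lambda\ge0\}$. Put $G=R_y$. Since $g=G/\cosh\lambda$, (15) gives $u^*g=-|g|$.

*Step 2: the equation.* Along each segment, parametrized by $\lambda$, we have $(wh')'=-2wc$. Equivalently, $R''-R=-2c\sinh\lambda$. By (15), this means that almost everywhere
$$
R_{yy}+R_{\lambda\lambda}-R-2\,\partial_\lambda|G|+2c\sinh\lambda=0 .
$$
Integrate in $\lambda$, using $R_\lambda(y,0)=h(y,0)$, $G(y,0)=0$ and (12). We obtain
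$$
Q_{yy}+Q_{\lambda\lambda}-Q-2|Q_{y\lambda}|+2c\cosh\lambda=0 . \tag{16}
$$
Every term other than $Q_{yy}$ is continuous. Hence $Q$ is $C^2$ for $y>0$, and (14) follows from (4).

*Step 3: bounds near the origin.* As $\mu\to0$, the inequality $N>0$ gives $S(n)=O(\mu^{3+p})$. Thus $n=o(\mu)$ and $b\sim\mu$. Also $dh^*/d\mu=O(\mu)$, so $h^*$ is bounded. Since $F_i(n,x)=F_i(n,n)+O(x^3)$,
$$
h^*=-2F_i(n,n)\frac{\sinh b}{\sinh n\,\sinh\mu}+O(\mu^2).
$$
Therefore $F_i(n,n)=O(n)$. This bounds $h$ and the derivative of $R$ along inner segments.

Along such a segment $G\le0$ and $G''=G-2\ell'\sinh\lambda\le0$. So $G$ is concave and lies between its end values $-2F_i(n,n)/\sinh n$ and $0$. On outer segments the bounds are immediate from (11) and (15). Thus $h$ and $\nabla R$ are bounded near the origin.

*Step 4: bounds elsewhere.* Consider segments with $m\ge y_0$. By Lemma III.2, the quantities $m'$, $1/m'$, $m''$, $b$ and $w(\mu)/w(n)$ are bounded on them. Inserting (6) into (11) and (15) gives
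$$
h^*=O(1),\qquad h=O(1+y^{p+1}),\qquad \nabla h=O(1+y^p).
$$
Differentiating (15) gives, in the same way, $\nabla h_y=O(1+y^p)$ for $y\ge y_0$. The stated growth bounds follow, with $Q_{yy}$ bounded through (16).

By (15), $h(\cdot,\lambda)$ is smallest on the curve, so $h$ is bounded below. By the maximum principle for (12), so is $q$. Since $\mathcal V$ is a weighted average of $q$ and values of $h$, it is bounded below too. ∎

## IV. Optimality Analysis

**Theorem IV.1:** In the far-field model, let $p\ge1$. Then $\kappa$ has exactly one zero in $(\gamma_0,\infty)$, and this zero is the optimal cost $\gamma_p^*$. For $\gamma=\gamma_p^*$, the cost of the sampled law (10) tends to $\gamma_p^*$ as $\delta\to0$. Moreover, $\gamma_2^*>1$, and every memoryless law has infinite cost.

*Proof. Step 1: $\gamma_p^*>\gamma_0$.* For any $\gamma>0$, choose $y_1$ with $c(y_1)>0$. Let $\phi$ solve $\phi'=2(|\phi|-c)$ on $[0,y_1]$ and vanish on $[y_1,\infty)$. Let $q_1$ be the bounded solution of
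$$
q_1''-q_1=-2c\,\mathbb I_{\{y_1<y<y_2\}},\qquad q_1(0)=0 .
$$
By (4), the bounded function $f=\int_0^y\phi+q_1(y)\operatorname{sech}\lambda$ satisfies $\mathcal L^uf\ge-c$ for all $|u|\le1$. Suppose that
$$
\phi(0)+2\int_{y_1}^\infty e^{-y}c(y)\,dy>0 . \tag{17}
$$
Then $f_y(0,0)>0$ for large $y_2$, and (5) gives $\gamma_p^*\ge\gamma$. Condition (17) is open in $\gamma$, so in fact $\gamma_p^*>\gamma$.

Take $\gamma=\gamma_0$. The function $\bar\ell-\gamma_0$ solves the equation for $\phi$ and vanishes at $0$. On $[\gamma_0^{1/p},y_1]$ it differs from $\phi$ by $(\bar\ell(y_1)-\gamma_0)e^{2(y-y_1)}$. Gronwall's inequality then gives $\phi(0)=O(y_1^pe^{-2y_1})$, so (17) holds for large $y_1$.

For $p=2$, take $\gamma=1$ and $y_1=3/2$. On $[3/4,3/2]$ we have $\phi=y^2+y-\frac12-\frac{13}4e^{2y-3}\ge0$. Hence
$$
-\phi(0)\le2\int_0^{3/4}e^{2y}(1-y^2)\,dy<2.6 .
$$
The second term of (17) equals $\frac{25}2e^{-3/2}>2.7$. Thus $\gamma_2^*>1$.

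*Step 2: the rate of resets.* Applying (5) to $e^{-4y}$ gives
$$
\mathbb E\int_0^Te^{-4Y}dt\le\mathbb EK_T\le3T+1 .
$$
By Jensen's inequality, any control with cost $J$ therefore satisfies
$$
\liminf_{T\to\infty}\mathbb EK_T/T\ge e^{-4J^{1/p}} . \tag{18}
$$

*Step 3: the lower bound.* Fix $\gamma>\gamma_0$ and $\eta>0$. Choose a smooth cutoff $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1+\gamma^{1/p}]$, vanishes beyond some $y_\eta$, and satisfies $|\chi'|+|\chi''|\le\eta/y$. Lemma III.3 gives
$$
\mathcal L^u(\chi\mathcal V)\ge\gamma-(1+C\eta)\,\ell(\min\{y,y_\eta\}), \tag{19}
$$
with $C$ independent of $\eta$. Apply (5) to the bounded function $\chi\mathcal V$, then let $T\to\infty$ and $\eta\to0$. If $\kappa(\gamma)\ge0$, every range-based control has
$$
J\ge\gamma+\kappa(\gamma)e^{-4J^{1/p}} . \tag{20}
$$

*Step 4: the upper bound.* Use the sampled law (10), and let $t'$ be the last sampling time before $t$. By (14),
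$$
0\le\mathcal L^u\mathcal V+c\le2\,|g(Y_t,\Lambda_t)-g(Y_{t'},\Lambda_{t'})| .
$$
By (S1), the times with $Y_t<2y_0$ contribute $O(y_0)$ per unit time. At other times, either $Y$ has oscillated by at least $y_0$ since $t'$, or there has been no reset and the Lipschitz bound on $g$ applies. Both cases are controlled by (S2). Choosing first $y_0$ and then $\delta$ small, we get
$$
\mathbb E\int_0^T(\mathcal L^u\mathcal V+c)\,dt\le\eta\,\mathbb E\int_0^T(1+\ell(Y))\,dt+C .
$$
Since $\mathcal V$ is bounded below, (5) gives $(1-\eta)J\le\gamma+\eta+3|\kappa(\gamma)|$. Hence $\gamma_p^*<\infty$. If $\kappa(\gamma)\le0$, then (18) gives the sharper bound
$$
(1-\eta)J\le\gamma+\eta+\kappa(\gamma)e^{-4J^{1/p}} . \tag{21}
$$

By (20) and (21), $\kappa(\gamma)$ is positive, zero or negative exactly when $\gamma_p^*-\gamma$ is. Step 1 allows the choice $\gamma=\gamma_p^*$, and the first two assertions follow.

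*Step 5: memoryless laws.* If $u=u(|X|)$, then $\Phi(x)=2\int_0^xu(|z|)\,dz$ is odd. The speed measure $e^{\Phi}dx$ has infinite mass, because $e^{\Phi(x)}+e^{\Phi(-x)}\ge2$. So $X$ is transient or null recurrent. The fraction of time it spends in any bounded set tends to zero, and $J=\infty$. ∎

**Remark IV.2 (Size of the Constant):** Replacing $\beta$ by $0$ gives the certainty-equivalent law $u=-\operatorname{sgn}\lambda$. Use only the outer formula in (11), with $\mu=m$ and $h^*=0$. Then $\mathcal L^u\mathcal V+c=(u+\operatorname{sgn}\lambda)g$. For $p=2$, expanding $e^{-t}/w(t)=4\sum_{j\ge1}je^{-(2j+1)t}$ in (13) gives
$$
\kappa=\frac{\pi^2}4\Big(\frac12+\frac{\pi^2}6-\gamma\Big).
$$
As $g$ vanishes at $\lambda=0$, the sampling error is again negligible. Hence
$$
1<\gamma_2^*\le\tfrac12+\tfrac{\pi^2}6 ,
$$
compared with $1/2$ for a bearing sensor.

## V. Holding and Recurrence Times

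### A. Keeping the Target in View

Let $\tau_L$ be the first time at which $Y=L$. For $L=\Theta\bar u/\sigma^2$, this is when a distant target leaves a forward cone of half-angle $\Theta<\pi$.

**Theorem V.1:** In the far-field model, as $L\to\infty$,
$$
\sup\mathbb E\tau_L=\begin{cases}\frac12(e^{2L}-1)-L&\text{with a bearing sensor},\\[1mm]
e^{3L/2}/\sqrt8+O(L^2e^L)&\text{over range-based controls},\\[1mm]
e^{4L/3+O(\log L)}&\text{over memoryless controls}.\end{cases}
$$
The second asymptotic is achieved by (10) with the constant threshold $\beta=(L+\log2)/4$, sampled sufficiently fast.

*Proof.* Let $f=\frac12(e^{2y}-1)-y$. The drift of $f(Y)$ is at least $1$ under any control, with equality for $u=-\operatorname{sgn}X$. This proves the first line. In particular, (5) extends to $T=\tau_L$ for the bounded functions used below. Write $\langle f\rangle=\mathbb E\int_0^{\tau_L}f\,dt$ and $\bar K=\mathbb EK_{\tau_L}$.

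*Step 1: resets are limited.* By (4), $\mathcal L^u(e^{\pm y}\operatorname{sech}\lambda)=0$ for every $u$. Applying (5) to $\sinh y\operatorname{sech}\lambda$ gives
$$
\bar K=\sinh L\cdot\mathbb E\operatorname{sech}\Lambda_{\tau_L}\le\sinh L . \tag{22}
$$

Put $U_0=e^{-y}\operatorname{sech}\lambda$. Let $\Gamma(\lambda)$ be the even solution of $\mathcal L^u\Gamma=\mathbb I_{\{|\lambda|\le L\}}$ with $\Gamma(0)=0$. It equals $\lambda\tanh\lambda$ on $[-L,L]$, and for $\lambda>L$ its derivative is a multiple of $\operatorname{sech}^2\lambda$. Thus $0\le\Gamma\le CL(1-\operatorname{sech}\lambda)$. Applying Lemma III.1 to $\Gamma+CLU_0$ and using (22) yields
$$
\langle\zeta\rangle=O(Le^L),\qquad\text{where }\zeta=\mathbb I_{\{|\lambda|\le L\}}+e^{-2L}. \tag{23}
$$

*Step 2: a balance relation.* Define
$$
U(y,\lambda)=U_0(y,\lambda)\cosh\big((|\lambda|-y)_+\big),\qquad \bar U(y,\lambda)=U(L-y,\lambda).
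$$
Both take values in $[0,1]$. With $\tilde u=u\operatorname{sgn}\lambda$, (4) gives
$$
\begin{aligned}
\mathcal L^uU&=(1-\tilde u)\,e^{|\lambda|-2y}\operatorname{sech}\lambda\ \mathbb I_{\{|\lambda|>y\}},\\
\mathcal L^u\bar U&=(1+\tilde u)\,e^{|\lambda|-2(L-y)}\operatorname{sech}\lambda\ \mathbb I_{\{|\lambda|>L-y\}} .
\end{aligned} \tag{24}
$$
Let $\alpha=\langle\mathcal L^uU\rangle$ and $\bar\alpha=\langle\mathcal L^u\bar U\rangle$. Since $U(0,\lambda)=1$ and $U_y(0,0)=-1$, we have $\alpha=\bar K+O(1)$.

Next apply Lemma III.1 to $f=\bar U-\nu U_0$. The difference $f(0,\lambda)-f(0,0)$ is nonnegative for $\nu=e^{-L}$. It is nonpositive for $\nu=e^{-L}-e^{-2L}$, because $e^{-t}(\cosh t-1)$ increases for $t\ge0$. In both cases $f(L,\lambda)-f(0,0)=1+O(e^{-2L})$ and $f_y(0,0)=e^{-L}+\nu$. The two resulting inequalities and (22) give
$$
\bar\alpha+2e^{-L}\alpha=1+O(e^{-L}). \tag{25}
$$

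*Step 3: the occupation density.* Let $\rho(z)$ be the mean local time of $Y$ at $z$ up to $\tau_L$, so that $\mathbb E\tau_L=\int_0^L\rho$. Tanaka's formula for $\min\{e^{-2y},e^{-2z}\}$ and for $\min\{e^{2y},e^{2z}\}$ gives
$$
\begin{aligned}
\rho(z)&=\big\langle2(1-u\tanh\lambda)\,e^{2z-2y}\,\mathbb I_{\{y>z\}}\big\rangle+O(1),\\
\rho(z)&=\big\langle2(1+u\tanh\lambda)\,e^{2y-2z}\,\mathbb I_{\{y<z\}}\big\rangle+O(1+\bar K).
\end{aligned}
$$
By (24), each of
$$
2(1-u\tanh\lambda)-e^{2y}\mathcal L^uU,\qquad 2(1+u\tanh\lambda)-e^{2L-2y}\mathcal L^u\bar U
$$
lies in $[0,4\zeta]$. So, by (23), uniformly in $z$ and in the control,
$$
\begin{aligned}
\rho(z)&=e^{2z}\big\langle\mathbb I_{\{y>z\}}\mathcal L^uU\big\rangle+O(Le^L),\\
\rho(z)&=e^{2L-2z}\big\langle\mathbb I_{\{y<z\}}\mathcal L^u\bar U\big\rangle+O(Le^L).
\end{aligned} \tag{26}
$$
Consequently,
$$
\mathbb E\tau_L\le\int_{\mathbb R}\min\{\alpha e^{2z},\bar\alpha e^{2L-2z}\}\,dz+O(L^2e^L)=e^L\sqrt{\alpha\bar\alpha}+O(L^2e^L).
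$$
By (25), $\alpha\bar\alpha\le e^L/8+O(1)$. This proves the upper bound.

*Step 4: attainment.* Use the sampled threshold law. By (24), the bounded functions $\mathbb I_{\{y<\beta\}}\mathcal L^uU$ and $\mathbb I_{\{y>\beta\}}\mathcal L^u\bar U$ vanish when the held control agrees with (10). They also vanish when $|\lambda|\le\min\{y,L-y\}$. So they can be nonzero only if $Y$ is within $y_0$ of $0$, $\beta$ or $L$, or if $Y$ or $I$ has oscillated by at least $y_0$ since the last sample. By (S1) and (S2), their mean integrals tend to zero with $\delta$.

For small $\delta$, (26) therefore gives $\rho(z)=\alpha e^{2z}$ for $z\le\beta$ and $\rho(z)=\bar\alpha e^{2L-2z}$ for $z\ge\beta$, both up to $O(Le^L)$. Equate these at $z=\beta$, where $e^{4\beta}=2e^L$, and use (25). This gives $\bar\alpha=\frac12+O(Le^{-L/2})$. Hence
$$
\mathbb E\tau_L=\bar\alpha e^{2L-2\beta}+O(L^2e^L)=e^{3L/2}/\sqrt8+O(L^2e^L).
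$$

*Step 5: memoryless laws.* Let $\Phi$ be the odd, $2$-Lipschitz function from the proof of Theorem IV.1. By the Green function formula, the mean time spent in $X>0$ is
$$
\frac{2\int_0^Le^{\Phi}}{\int_0^L(e^{\Phi}+e^{-\Phi})}\iint_{0<y<z<L}e^{\Phi(y)-\Phi(z)}\,dy\,dz . \tag{27}
$$
The time in $X<0$ is obtained by replacing $\Phi$ with $-\Phi$.

Let $M=\max\Phi$ and $M'=-\min\Phi$ on $[0,L]$. The prefactor in (27) is at most $CLe^{-(M'-M)_+}$. Fix $y<z$ and put $d=-\Phi(z)\le M'$. If the maximum is attained in $[0,z]$, then $2M+d\le2L$, and
$$
\Phi(y)+d-(M'-M)_+\le M+\min\{d,M\}\le\tfrac23(2M+d)\le\tfrac43L .
$$
Otherwise the total variation of $\Phi$ is at least $2(\Phi(y)+d)$, so $\Phi(y)+d\le L$. Thus $\mathbb E\tau_L\le CL^3e^{4L/3}$. For $u=\operatorname{sgn}(L/3-Y)$, expression (27) is of order $e^{4L/3}$. ∎

**Remark V.2 (Why the UAV Looks Away):** With a bearing sensor, the optimal law has $\bar K=e^L\sinh L$. By (22), no range-based law accumulates more than $\sinh L$. To last long, it must visit the line of sight rarely. The law of Theorem V.1 holds the target about a quarter of the way to the edge of the cone.

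### B. A Recurrence Result

We return to (1). Let $\mathcal T(r_0)$ be the infimum of $\mathbb E\tau_d$ over range-based controls. Let $\Sigma_-$ and $\Sigma_+$ be the lower and upper limits of $V\mathcal T(r_0)/r_0$ as $r_0\to\infty$.

**Theorem V.3:** Let $\varepsilon=\sigma^2/\bar u$.

1. As $\varepsilon\to0$, $\ \Sigma_\pm=1+\big(\gamma_2^*/2+o(1)\big)\varepsilon^2$. This is achieved by the sampled law (10) with $p=2$ and $\gamma=\gamma_2^*$.
2. For every $\varepsilon$, $\ \Sigma_-\ge\varepsilon^2/(12\pi)$. As $\varepsilon\to\infty$, $\ \Sigma_+\le(2+o(1))\varepsilon^2$.
3. With a bearing sensor, the law $u=-\bar u\operatorname{sgn}\theta$ achieves the ratio $(1+\varepsilon^2/4)\tanh(\pi/\varepsilon)$, which grows only linearly in $\varepsilon$.

*Proof.* We use the scaled planar model. Let $T$ be $\tau_d$ truncated at a deterministic time, which is sent to infinity at the end. Call a term *negligible* if, for every $\eta>0$, its size is at most $\eta\,\mathbb ET+C_\eta$, with $C_\eta$ independent of $r_0$, the truncation, and the control.

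We first show that $\mathbb E\int_0^Ta\,dt$ is negligible. Fix $r_1$ and suppose $r\le r_1$. The UAV reaches $r_d$ if $\theta$ enters $[-\pi/3,\pi/3]$ within one time unit and stays there for $2(r_1+1)$ more. The drift in (2) is bounded, so Girsanov's theorem bounds the probability of this event below, uniformly in the state and the control. Hence the mean time spent in $r\le r_1$ before $\tau_d$ is bounded. At all other times $a\le1/(\varepsilon r_1)$, which proves the claim.

We shall also use
$$
r_0-r(T)=\int_0^T\cos\varepsilon Y\,dt . \tag{28}
$$

*Part 1, lower bound.* Fix $\eta$, and take $\varepsilon$ so small that $H>y_\eta$ and
$$
1-\cos\varepsilon y\ge\tfrac12(1-\eta)\,\varepsilon^2\min\{y,y_\eta\}^2\quad\text{on }[0,H].
$$
Apply (5) and (19) with $\gamma=\gamma_2^*$. With (28), this gives, up to negligible terms,
$$
\mathbb ET\ge r_0-\mathbb Er(T)+\frac{1-\eta}{1+C\eta}\,\frac{\gamma_2^*\varepsilon^2}2\,\mathbb ET .
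$$
The lower bound follows.

*Part 1, upper bound.* We must account for resets at $y=H$. Let
$$
U^+=U(H-y,\lambda)-e^{y-H}\operatorname{sech}\lambda\ge0,\qquad f=\mathcal V+C_1H^3U^+ .
$$
The function $U^+$ and its gradient vanish at $(0,0)$ and $(H,0)$, and $U^+(H,\lambda)=1-\operatorname{sech}\lambda$. Also,
$$
\mathcal V(H,\lambda)-\mathcal V(H,0)=\operatorname{sech}\lambda\int_0^{|\lambda|}[h(H,x)-q(H)]\sinh x\,dx .
$$
For a suitable $C_1$ independent of $H\ge1$, we therefore have $f(y,\lambda)\ge f(y,0)$ at both endpoints.

Moreover, $f_y(0,0)=0$ and $f_y(H,0)=q'(H)\ge0$. The last inequality is the maximum principle for $q'$: the right side of (12) is decreasing by (15), and $q'(0)=0$.

Under (10), formula (24) gives $\mathcal L^uU^+=O(e^{-2H})$, since $\beta$ is bounded. The mean sampling errors per unit time in $\mathcal L^u\mathcal V$ and $\mathcal L^uU^+$ tend to zero with $\delta$, as in the two preceding proofs, with (S1) used also at $H$. For small $\delta$, Lemma III.1 yields
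$$
\mathbb E\int_0^TY^2dt\le\big(\gamma_2^*+\eta+CH^3e^{-2H}\big)\mathbb ET,
$$
up to negligible terms. Now use (28) and $1-\cos\varepsilon y\le\varepsilon^2y^2/2$.

*Part 2, lower bound.* Let $f=\tanh^2\lambda\,\cos(y/H-\frac12)$ and $x=|\tanh\lambda|/H$. By (4),
$$
\mathcal L^uf\le1+\tfrac32x-\tfrac13x^2\le6-x .
$$
Lemma III.1 gives $\mathbb E\int_0^T|\tanh\Lambda|\,dt\le6H\,\mathbb ET$, up to negligible terms. In addition,
$$
\mathcal L^u\cos\varepsilon y\le-\tfrac12\varepsilon^2\cos\varepsilon y+\varepsilon|\tanh\lambda| .
$$
By (5) and (28), $r_0-\mathbb Er(T)\le12\pi\varepsilon^{-2}\,\mathbb ET$, again up to negligible terms.

*The remaining assertions.* Consider a law $u(\theta)$. Let $\mathbb E_*$ denote stationary expectation for the generator $\mathcal A=\frac12\varepsilon^2\partial_\theta^2+\varepsilon u\,\partial_\theta$ on the circle, and put $v=\mathbb E_*\cos\theta$. Apply Itô's formula to a periodic solution of $\mathcal Af=\cos\theta-v$. With (28), this gives $\mathbb E\tau_d/r_0\to1/v$ whenever $v>0$.

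For $u=-\operatorname{sgn}\theta$, the stationary density is proportional to $e^{-2|\theta|/\varepsilon}$. This proves part 3.

For the upper bound in part 2, take $u=(\cos\theta-1)/2$, which is the long-range form of the law in [1]. Stationarity gives
$$
\mathbb E_*e^{ij\theta}=\frac{2i}{j\varepsilon}\,\mathbb E_*[ue^{ij\theta}],\qquad j\ne0 .
$$
So all these moments are $O(1/\varepsilon)$. Substituting back gives $\mathbb E_*\sin\theta=1/(2\varepsilon)+O(\varepsilon^{-2})$ and $\mathbb E_*\sin2\theta=O(\varepsilon^{-2})$. Hence
$$
v=\frac1\varepsilon\,\mathbb E_*\big[\sin\theta-\tfrac12\sin2\theta\big]=\frac1{2\varepsilon^2}+O(\varepsilon^{-3}). \qquad∎
$$

**Remark V.4 (The Earlier Recurrence Bound):** The closed loop of [1] is an instance of (1). The recurrence bound stated there is linear in $r_0$, with a slope independent of the noise. Part 2 shows that no such bound holds at all noise levels. The Lyapunov function used for it contains $\theta$ itself, and so jumps when the angle wraps around.

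## VI. Conclusion and Future Work

This paper has solved the far-field problem of steering with a bounded turn rate when only the magnitude of a diffusing bearing is observed. One scalar of memory carries all the information about the side, and the optimal law gives up some alignment in order to retain it. The holding-time exponents with a bearing sensor, with range and memory, and with range but no memory are in the ratio $1:\frac34:\frac23$. The solution also gives the leading weak-noise correction to the optimal planar recurrence time from a distant start.

These results concern the approach to the orbit. Once the side is known and $\theta$ stays in $(0,\pi)$, range rate determines the bearing, and nothing is lost.

Several questions remain. We have shown that sampling approaches the optimal cost, but not that an unsampled range-based control attains it. Attainment fails in the related problem of [5]. The optimal law for intermediate noise would require a switching curve that accounts for resets at $\theta=\pi$. Finally, wind and errors in the range itself make $|\theta|$ uncertain, and it would be useful to know how much of the structure found here survives them.

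## References

[1] A. Hashemi, Y. Cao, D. Casbeer, and G. Yin, "UAV circumnavigation of an unknown target without location information using noisy range-based measurements," arXiv:1309.6007, 2013.

[2] Y. Cao, J. Muse, D. Casbeer, and D. Kingston, "Circumnavigation of an unknown target using UAVs with range and range rate measurements," arXiv:1308.6250, 2013.

[3] Y. Cao, "UAV circumnavigating an unknown target under a GPS-denied environment with range-only measurements," *Automatica*, vol. 55, pp. 150–158, 2015.

[4] A. S. Matveev, H. Teimoori, and A. V. Savkin, "Range-only measurements based target following for wheeled mobile robots," *Automatica*, vol. 47, pp. 177–184, 2011.

[5] V. E. Beneš, I. Karatzas, and R. W. Rishel, "The separation principle for a Bayesian adaptive control problem with no strict-sense optimal law," in *Applied Stochastic Analysis*, Gordon and Breach, 1991, pp. 121–156.

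[6] I. Karatzas and D. L. Ocone, "The resolvent of a degenerate diffusion on the plane, with application to partially observed stochastic control," *Ann. Appl. Probab.*, vol. 2, pp. 629–668, 1992.

[7] O. Kjellqvist, "Minimax dual control with finite-dimensional information state," arXiv:2312.05156, 2023.

[8] J. M. Betancourt, M. P. Leighton, T. Emonet, B. B. Machta, and M. C. Abbott, "Discrete turn strategies emerge in information-limited navigation," arXiv:2602.23324, 2026.

[9] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta, and M. C. Abbott, "Passive entropy rate bounds the information required for feedback control," arXiv:2607.16639, 2026.

[10] A. Mandelbaum, L. A. Shepp, and R. J. Vanderbei, "Optimal switching between a pair of Brownian motions," *Ann. Probab.*, vol. 18, pp. 1010–1033, 1990.

[11] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Ann. Probab.*, vol. 12, pp. 647–702, 1984.

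[12] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[13] N. Ikeda and S. Watanabe, "A comparison theorem for solutions of stochastic differential equations and its applications," *Osaka J. Math.*, vol. 14, pp. 619–633, 1977.
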